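\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\R{{\mathbb{R}}}
\def\P{{\mathbb{P}}}
\def\E{{\mathbb{E}}}
\def\N{{\mathfrak{N}}}
\def\one{{\mathbf{1}}}

\begin{document}

\title{An Exact Reduction of Exponential Noise Capacity to the Maximum Entropy of a Dependent Sum, and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Piera proposed to obtain the capacity of an additive noise channel from the maximum entropy of a sum whose terms may be dependent. We construct an exact reduction of this kind and show how far it extends. For every integrable random variable $U$ and an independent unit exponential $E$, the entropy $h(U+E)$ equals the maximum of $h(U+S)-\E[S+e^{-S}-1]$ over random variables $S$ that may depend on $U$. The capacity of the exponential noise channel under an arbitrary cost function follows as a one-parameter infimum of an explicit integral. Among noises with finite mean and entropy whose density is positive and continuously differentiable on an interval and zero elsewhere, only exponential laws admit such an identity with a convex penalty. Among the log-concave noises in this class, the same holds for arbitrary penalties. We also bound the gain in output entropy due to dependence between input and noise. For exponential noise it is at most $\ln(e/2)$ nats for every cost function, and a smooth convex cost attains this value. For non-negative inputs with a mean constraint, its supremum over the above class of noises lies between $0.479$ and $0.522$ nats, and so exceeds half a bit.
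\end{abstract}

\section{Introduction}
\label{intro}

\IEEEPARstart{T}{he} constraints on a transmitter vary from one application to another, and for a given noise each new constraint usually poses a new capacity problem. General results mostly describe the support of the optimal input; see for example \cite{FA} and references therein. Explicit solutions tend to be tied to particular costs, as in \cite{St} for uniform noise. For exponential noise of unit mean, Verd\'u \cite{V} found the capacity $\ln(1+\beta)$ for non-negative inputs of mean at most $\beta$, and Rose and Mian \cite{RM} found the capacity $\ln(1+d/e)$ for inputs in $[0,d]$.

The difficulty lies in the convolution that gives the output density. Piera \cite{P} proposed to avoid it by letting the input $X$ depend on the noise $N$. For a convex cost, the search for the largest $h(X+N)$ can then be confined to curves in the noise-input plane, and it leads to an ordinary differential equation. This dependent maximum bounds capacity from above. For Gaussian noise and quadratic cost, it is shown in \cite[Sec.~VIII]{P} to exceed the independent maximum by at most half a bit, in analogy with the feedback bound of Cover and Pombra \cite{CP}. It is also asserted in \cite[Thm.~2]{P} that the reduction is exact for large classes of noises and costs, in the sense that the capacity-achieving output is the dependent optimum for a smaller budget.

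Dependent maxima have appeared elsewhere. Cover and Zhang \cite{CZ} considered two summands with the same given law. With a quadratic penalty, the dependent problem is one step of the scheme of Jordan, Kinderlehrer and Otto \cite{JKO}, which approximates convolution with a Gaussian as the step size tends to zero. Bertolace, Gatsis and Margellos \cite{BGM} recently bounded the difference between the maximum entropy in a Wasserstein ball and the corresponding maximum conditional entropy. These last two works relate dependent and independent perturbations through limits or inequalities.

In this paper we ask when the relation can be an identity. The assertion of \cite[Thm.~2]{P} just quoted fails, as we will see, for exponential noise under a power constraint. There is nevertheless an exact reduction for that noise, valid for all cost functions at once. It is obtained by making the \emph{noise} the free, dependent term of the sum and charging it the penalty $s+e^{-s}-1$, known in statistics as the LINEX loss \cite{Va}. The resulting capacity formula contains those of \cite{V,RM} and requires neither convexity nor continuity of the cost. We then prove that no non-exponential noise in the class of \cite{P} admits such a reduction with a convex penalty.

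The same identity measures the slack in the upper bound of \cite{P}. For exponential noise, the argument behind the entropic Ruzsa triangle inequality (see \cite{KM}) bounds the slack by $\ln 2$. We show that its largest value over all costs is exactly $\ln(e/2)$, about $0.443$ bits. (This constant also occurs in \cite{MNT}, in a comparison of the capacities of two different noises.) Under a mean constraint on non-negative inputs, we construct noises for which the slack is more than $0.69$ bits, and we show that it is less than $0.76$ bits for every noise in the class.

Section \ref{setting} fixes the notation. The identity is derived in Section \ref{main} and the capacity formula in Section \ref{capacity}. Section \ref{examples} contains examples, including the counterexample mentioned above. Section \ref{impossibility} proves the impossibility result, and Section \ref{gain} treats the gain from dependence. No result of \cite{P} is used in the proofs.

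\section{General Setting and Notation}
\label{setting}

All optimizations are over joint laws of real random variables (RVs), and entropies are in nats. We call $h(Y)$ \emph{well defined} when $Y$ has a density $p_Y$ with $\int p_Y|\ln p_Y|<\infty$. This holds whenever $Y$ is integrable and $p_Y$ is bounded. We use Gibbs' inequality in the following form. If $h(Y)$ is well defined, $m\geq0$ is Borel, and $\xi$ is an integrable RV with $\xi\leq\ln m(Y)$, then
\begin{equation}\label{gibbs}
h(Y)+\E\xi\leq\ln\int m(y)\,dy.
\end{equation}
Equality holds if and only if $\xi=\ln m(Y)$ almost surely and $p_Y$ is proportional to $m$.

Following \cite{P}, for $-\infty\leq a<b\leq\infty$ we write $\N(a,b)$ for the class of integrable RVs with well defined entropy whose density is positive and continuously differentiable in $(a,b)$ and zero elsewhere. The union of these classes is denoted by $\N$.

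A \emph{cost function} is any Borel map $G:\R\rightarrow(-\infty,\infty]$ for which
$$
A_G\doteq\{x:G(x)<\infty\}
$$
is non-empty. Amplitude constraints are included through the value $\infty$. Given $N\in\N$ and a real $\beta>\inf G$, an input $X$ jointly distributed with $N$ is \emph{admissible} if $X$ and $G(X)$ are integrable, $\E G(X)\leq\beta$, and $h(X+N)$ is well defined. We set
\begin{align*}
H^\dag(N;G,\beta)&\doteq\sup\{h(X+N):X\text{ admissible}\},\\
H^\ddag(N;G,\beta)&\doteq\sup\{h(X+N):X\text{ admissible and independent of }N\},
\end{align*}
and the channel capacity is
$$
C(N;G,\beta)\doteq H^\ddag(N;G,\beta)-h(N).
$$

The letter $E$ denotes an exponential RV of mean one, so that $h(E)=1$. In an expression such as $U+E$ it is always independent of $U$. Finally,
$$
\gamma(s)\doteq\exp(-s-e^{-s}),\qquad s\in\R,
$$
is the Gumbel density. Its distribution function is $\exp(-e^{-s})$, and it is unimodal with maximum $\gamma(0)=1/e$.

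\section{Characterization of a Sum with Exponential Noise}
\label{main}

Let $U$ be any integrable RV, with distribution function $F$ and quantile function
$$
q(t)\doteq\inf\{u:F(u)\geq t\},\qquad 0<t<1.
$$
Then $q(t)\leq w$ if and only if $t\leq F(w)$. We may take $U=q(T)$ with $T$ uniform in $(0,1)$ and independent of $E$. Set
$$
L(t)\doteq\int_0^te^{q(r)}\,dr,
$$
which is positive and finite for $0<t<1$. We first express $h(U+E)$ through $L$, then bound the entropy of a dependent sum, and finally show that the bound is attained.

\subsection{The Independent Sum}

The RV $W\doteq U+E$ has density
$$
p_W(w)=\int_0^1e^{-(w-q(t))}\one\{q(t)\leq w\}\,dt=e^{-w}L(F(w))\leq1.
$$
Hence $h(W)$ is well defined, $\ln L(F(W))$ is integrable, and
$$
h(W)=\E U+1-\E\ln L(F(W)).
$$
Since $W\geq q(T)$, we have $F(W)\geq T$ and
$$
\ln L(F(W))-\ln L(T)=\int_0^1\one\{T<t,\ W\geq q(t)\}\,\frac{e^{q(t)}}{L(t)}\,dt.
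$$
The event in the integrand has probability
$$
\int_0^te^{-(q(t)-q(r))}\,dr=e^{-q(t)}L(t).
$$
By Tonelli's theorem, the non-negative difference above therefore has expectation $1$. (This is a level crossing computation of the kind used in queueing theory.) It follows that $\ln L$ is integrable in $(0,1)$ and that
\begin{equation}\label{lorenz}
h(U+E)=\int_0^1\big(q(t)-\ln L(t)\big)\,dt.
\end{equation}

\subsection{An Upper Bound for Dependent Sums}

Let $Y$ be an integrable RV with well defined entropy, distribution function $F_Y$ and quantile function $y$. We have $F_Y(y(t))=t$, and $y(T)$ has the law of $Y$. Thus for almost every $t$ the chain rule applies and gives $p_Y(y(t))y'(t)=1$. Consequently
\begin{equation}\label{quantile}
h(Y)=\int_0^1\ln y'(t)\,dt.
\end{equation}

We derive the bound in a form that will serve again in Section \ref{gain}. Let $J$ be $\R$ or $[0,\infty)$, and assume that
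$$
s(t)\doteq y(t)-q(t)\in J,\qquad 0<t<1.
$$
Let $\eta$ be continuously differentiable in $J$, with
\begin{equation}\label{eta}
0<-\eta'\leq\eta,
\end{equation}
and put $\psi_\eta\doteq\eta-1-\ln(-\eta')$, which is non-negative. We claim that
\begin{equation}\label{master}
h(Y)\leq h(U+E)+\int_0^1\psi_\eta(s(t))\,dt.
\end{equation}

We may assume that the last integral is finite. Since $\psi_\eta\geq\eta-1-\ln\eta\geq\eta/2-1$, both $\eta(s)$ and $\ln(-\eta'(s))$ are then integrable. Consider
$$
B(t)\doteq e^{-q(t)}\eta(y(t)-q(t))>0.
$$
By (\ref{eta}), the expression $e^{-u}\eta(v-u)$ is non-increasing in each of $u$ and $v$. For $t<t'$ we therefore have
$$
B(t')\leq e^{-q(t)}\eta(y(t')-q(t))\leq B(t),
$$
where all the arguments of $\eta$ lie in $J$. So $B$ is non-increasing, and letting $t'\downarrow t$ gives
$$
-B'(t)\geq e^{-q(t)}\,(-\eta'(s(t)))\,y'(t)
$$
almost everywhere. Write $\zeta\doteq Le^{-q}y'\cdot(-\eta'(s))$. From Tonelli's theorem and $\int_r^1(-B')\leq B(r)$ we obtain
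$$
\int_0^1\zeta\leq\int_0^1L\cdot(-B')=\int_0^1e^{q(r)}\int_r^1(-B'(t))\,dt\,dr\leq\int_0^1\eta(s).
$$
Now (\ref{lorenz}), (\ref{quantile}) and $\ln\zeta\leq\zeta-1$ yield
$$
h(Y)-h(U+E)=\int_0^1\big(\ln\zeta-\ln(-\eta'(s))\big)\leq\int_0^1\big(\eta(s)-1-\ln(-\eta'(s))\big),
$$
which is (\ref{master}).

Suppose next that $Y=U+S$, where $S$ and $e^{-S}$ are integrable and the joint law of $(U,S)$ is arbitrary. Take $J=\R$ and $\eta(s)=e^{-s}$, so that $\psi_\eta(s)=s+e^{-s}-1$. We have $\int_0^1s(t)\,dt=\E S$. As $e^{q}$ is non-decreasing and $e^{-y}$ is non-increasing, the Hardy--Littlewood rearrangement inequality gives
$$
\int_0^1e^{q(t)}e^{-y(t)}\,dt\leq\E\,e^{U}e^{-Y}=\E e^{-S}.
$$
Hence
\begin{equation}\label{ineq}
h(U+S)\leq h(U+E)+\E[S+e^{-S}-1].
\end{equation}

\subsection{The Optimal Curve}

Define
\begin{equation}\label{curve}
y(t)\doteq-\ln\int_t^1\frac{dr}{L(r)},\qquad Y\doteq y(T),\qquad S\doteq y(T)-q(T).
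\end{equation}
The function $y$ is continuously differentiable, with $y'=e^{y}/L>0$. The monotonicity of $L$ shows that
$$
\ln L(t)\leq y(t)\leq\ln L\Big(\frac{1+t}{2}\Big)+\ln\frac{2}{1-t},
$$
so $Y$ and $S$ are integrable. Thus $\ln y'=y-\ln L$ is integrable, $h(Y)$ is well defined, and by (\ref{lorenz})
$$
h(Y)=\int_0^1(y-\ln L)=h(U+E)+\E S.
$$
Moreover,
$$
\E e^{-S}=\int_0^1e^{q(t)}\int_t^1\frac{dr}{L(r)}\,dt=\int_0^1\frac{L(r)}{L(r)}\,dr=1.
$$
So equality holds in (\ref{ineq}) for this $S$. The three steps together establish the following result.

\begin{theorem}\label{thm1}
For every integrable RV $U$,
\begin{equation}\label{identity}
h(U+E)=\max_S\big\{h(U+S)-\E[S+e^{-S}-1]\big\}.
\end{equation}
The maximum is over all $S$ jointly distributed with $U$ such that $S$ and $e^{-S}$ are integrable and $h(U+S)$ is well defined. It is attained by (\ref{curve}).
\end{theorem}

\begin{remark}
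Adding the constant $\ln\E e^{-S}$ to $S$ does not change $h(U+S)$. Hence, for all $U$ and $S$ as in the theorem,
\begin{equation}\label{shift}
h(U+S)\leq h(U+E)+\E S+\ln\E e^{-S}.
\end{equation}
\end{remark}

\begin{remark}
If $U$ is read as the noise and $S$ as the input, the right side of (\ref{identity}) is the Lagrangian of the problem in \cite[Sec.~III]{P}, for the LINEX cost and multiplier one. For this cost and multiplier, (\ref{curve}) solves that problem for every noise. In the next section we use the opposite reading.
\end{remark}

\section{Capacity under Arbitrary Constraints}
\label{capacity}

Fix a cost function $G$. For $\lambda\geq0$ set
$$
\Lambda(\lambda)\doteq\sup_X\{h(X+E)-1-\lambda\E G(X)\},
$$
the supremum being over all $X$ with $X$ and $G(X)$ integrable, and
$$
m_\lambda(y)\doteq\sup_{x\in A_G}e^{-\lambda G(x)}\gamma(y-x).
$$
By Theorem \ref{thm1},
\begin{equation}\label{joint}
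\Lambda(\lambda)=\sup_{(X,S)}\Big\{h(X+S)+\E\ln\big(e^{-\lambda G(X)}\gamma(S)\big)\Big\},
\end{equation}
and no independence requirement is left. Since $e^{-\lambda G(X)}\gamma(S)\leq m_\lambda(X+S)$, inequality (\ref{gibbs}) gives $\Lambda(\lambda)\leq\ln\int m_\lambda$.

For the reverse inequality, take a finite set $D\subseteq A_G$ and let
$$
m_D(y)\doteq\max_{x\in D}e^{-\lambda G(x)}\gamma(y-x).
$$
Let $Y$ have density proportional to $m_D$, let $X$ be the smallest maximizer in $m_D(Y)$, and put $S\doteq Y-X$. The density of $Y$ is bounded and that of $S$ is at most a constant times $\gamma$. So this pair is allowed in (\ref{joint}), where it gives the value $\ln\int m_D$. A supremum of continuous functions on $\R$ is the supremum of countably many of them, by Lindel\"of's theorem. Hence $m_D\uparrow m_\lambda$ along some increasing sequence of finite sets, and by monotone convergence
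$$
\Lambda(\lambda)=\ln\int m_\lambda(y)\,dy.
$$

Finally, $h(X+E)$ is concave and $\E G(X)$ is linear in the law of $X$. When $\beta>\inf G$, some constant input satisfies the constraint strictly. Lagrange duality \cite[Sec.~8.6]{Lu} then gives $C(E;G,\beta)=\inf_{\lambda\geq0}\{\lambda\beta+\Lambda(\lambda)\}$ if the capacity is finite, and weak duality gives the same equation if it is infinite. We have obtained the following formula.

\begin{theorem}\label{thm2}
For every cost function $G$ and every $\beta>\inf G$,
$$
C(E;G,\beta)=\inf_{\lambda\geq0}\left\{\lambda\beta+\ln\int_\R\ \sup_{x\in A_G}e^{-\lambda G(x)}\gamma(y-x)\,dy\right\},
$$
where both sides may be infinite.
\end{theorem}

\begin{remark}
For a pure amplitude constraint, the integral is Shtarkov's integral \cite{Sh} for the Gumbel location family. So, on any non-empty Borel set of locations, the capacity of the exponential family equals the minimax regret of the Gumbel family.
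\end{remark}

\section{Examples}
\label{examples}

\subsection{Amplitude Constraints}

Let $A$ be a non-empty compact set, and let $G$ be $0$ on $A$ and $\infty$ elsewhere. Write $\ell(A)$ for the Lebesgue measure of $A$, and $d_1,d_2,\ldots$ for the lengths of the bounded components of its complement. The infimum in Theorem \ref{thm2} is attained at $\lambda=0$.

The integrand equals $1/e$ on $A$. By unimodality, the two unbounded components together contribute $\int\gamma=1$, and a gap of length $d$ contributes $\int_0^d\max\{\gamma(s),\gamma(s-d)\}\,ds$. The first term in this maximum is the larger one exactly when $e^{-s}\geq z\doteq d/(e^d-1)$. The integral is therefore $e^{-z}-e^{-ze^d}$. Since $ze^d=z+d$, we find
$$
C=\ln\Big(1+\frac{\ell(A)}{e}+\sum_j(1-e^{-d_j})\,e^{-d_j/(e^{d_j}-1)}\Big).
$$
This covers every finite constellation, and for an interval it is the result of \cite{RM}.

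\subsection{Mean Constraint}

Let $G_+(x)\doteq x$ for $x\geq0$ and $G_+(x)\doteq\infty$ for $x<0$. For $0<\lambda<1$ the supremum in Theorem \ref{thm2} is attained at $x=\max\{0,y+\ln(1-\lambda)\}$, and the integral equals $e^{\lambda-1}/\lambda$. For $\lambda\geq1$ it equals $1$. Minimizing gives $C(E;G_+,\beta)=\ln(1+\beta)$, in agreement with \cite{V}.

\subsection{Power Constraint}

Let $G(x)=x^2$. Here we also want the optimal output, so we verify the solution directly. For $\lambda>0$ put $\tau\doteq1/(2\lambda)$ and
$$
m(w)\doteq\begin{cases}e^{-\lambda w^2+2\lambda w},&w\leq\tau,\\ m(\tau)\,e^{-(w-\tau)},&w>\tau.\end{cases}
$$
With $\Phi$ the standard normal distribution function,
$$
K_\lambda\doteq\int m=e^{\lambda}\sqrt{\frac{\pi}{\lambda}}\,\Phi\Big(\frac{1-2\lambda}{\sqrt{2\lambda}}\Big)+e^{1-1/(4\lambda)}.
$$
Let $p\doteq m/K_\lambda$. The function
$$
p(x)+p'(x)=(1+2\lambda-2\lambda x)\,p(x)\,\one\{x<\tau\}
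$$
is the density of an RV $X_\lambda$, and $X_\lambda+E$ has density $p$.

The function $u(x)\doteq\E\ln m(x+E)$ equals $-\lambda\tau^2-(x-\tau)$ for $x\geq\tau$, which is the tangent to $-\lambda x^2$ at $\tau$. It satisfies $u-u'=\ln m$, and hence equals $-\lambda x^2$ for $x\leq\tau$. Thus $u(x)\geq-\lambda x^2$ everywhere, and (\ref{gibbs}) gives
$$
h(X+E)\leq\ln K_\lambda+\lambda\E X^2
$$
for every square integrable $X$. Equality holds for $X_\lambda$, and it requires the output density to be $p$.

The power $\E X_\lambda^2$ is continuous in $\lambda$. It tends to $\infty$ as $\lambda\rightarrow0$, when $\sqrt{2\lambda}X_\lambda$ becomes standard normal. It tends to $0$ as $\lambda\rightarrow\infty$, when $\lambda X_\lambda$ has bounded second moment. So for every $\beta>0$,
$$
C(E;x^2,\beta)=\min_{\lambda>0}\{\lambda\beta-1+\ln K_\lambda\},
$$
and the unique capacity-achieving output density is $p$, with $\lambda$ chosen so that $\E X_\lambda^2=\beta$.

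This noise and cost satisfy the hypotheses of \cite[Thm.~2]{P}, according to which $p$ should attain $H^\dag(E;x^2,\alpha)$ for some $\alpha$. Suppose that it does. Let $y$ and $n$ be the quantile functions of $p$ and of $E$. By rearrangement, $\int_0^1(y-n)^2\leq\alpha$.

Let $\phi$ be smooth with compact support in $(0,1)$ and $\int\phi\,(y-n)<0$. For small $\epsilon>0$, the function $y+\epsilon\phi$ has positive derivative, and $(y+\epsilon\phi-n)(T)$ is an admissible input for the noise $n(T)$. Optimality and (\ref{quantile}) then give $\int\phi'/y'\leq0$. Since $y\neq n$, the linear functional $\phi\mapsto\int\phi'/y'$ must be a multiple of $\phi\mapsto\int\phi\,(y-n)$. Hence $1/y'=p\circ y$ is continuously differentiable. But its derivative is $(\ln p)'\circ y$, which jumps from $2\lambda-1$ to $-1$ where $y=\tau$.

The capacity-achieving output is therefore not a dependent optimum for any budget, and that assertion of \cite[Thm.~2]{P} does not hold.

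\section{Impossibility for Other Noise Distributions}
\label{impossibility}

Since the original cost does not give an exact reduction, one may look for a penalty adapted to each noise, as the LINEX loss is adapted to $E$. We allow penalties that depend on the input and the output separately. Say that a Borel function $c:\R^2\rightarrow(-\infty,\infty]$ \emph{represents} $N\in\N$ if, for every finitely valued RV $X$ independent of $N$,
\begin{equation}\label{rep}
h(X+N)=\sup_Y\{h(Y)-\E c(X,Y)\}.
\end{equation}
The supremum is over all $Y$ jointly distributed with $X$ such that $Y$ and $c(X,Y)$ are integrable and $h(Y)$ is well defined. Say that $c$ has the \emph{Monge property} if
$$
c(x,y)+c(x',y')\leq c(x,y')+c(x',y)\qquad\text{for }x<x',\ y<y'.
$$
Every convex function of $y-x$ has this property. It is the usual condition under which optimal couplings lie on monotone curves, as they do in \cite{P}.

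We begin with two lemmas. Let $N\in\N$ have density $p$, and fix $x_1<\cdots<x_n$. Write $p_i\doteq p(\cdot-x_i)$ and $f_w\doteq\sum_iw_ip_i$. For $w\in(0,\infty)^n$ define
$$
\vartheta_i(w)\doteq\int p_i\ln f_w,\qquad M_{ij}(w)\doteq\int\frac{p_ip_j}{f_w},
$$
the integrals being over $\{f_w>0\}$. The first is finite because $h(N)$ is well defined and $\ln w_i\leq\ln(f_w/p_i)\leq f_w/p_i$ where $p_i>0$. The integrand of the second is at most $p_i/w_j$. For $\theta\in\R^n$ let
$$
Z(\theta)\doteq\exp\,\sup_\pi\Big\{h(f_\pi)+\sum_i\pi_i\theta_i\Big\},
$$
where $\pi$ ranges over probability vectors and $h(f_\pi)$ is the entropy of the density $f_\pi$.

\begin{lemma}\label{lemma1}
The matrix $M(w)$ is positive definite, and the range of $\vartheta$ is open. On this range $Z$ is twice continuously differentiable. At $\vartheta(w)$ its gradient is $w$ and its Hessian is $M(w)^{-1}$.
\end{lemma}

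\begin{IEEEproof}
Distinct translates of $p$ are linearly independent, since the Fourier transform of $p$ does not vanish near the origin. So the Gram matrix $M$ is positive definite. By dominated convergence, $\vartheta$ is continuously differentiable with Jacobian $M$, and it is thus a local diffeomorphism.

For $\theta=\vartheta(w)$, the expression maximized in $Z$ is $h(f_\pi)+\int f_\pi\ln f_w$. By (\ref{gibbs}) its maximum is attained when $\pi$ is proportional to $w$, and $Z(\vartheta(w))=\sum_iw_i$. The gradient of $Z$ is therefore $M^{-1}(1,\ldots,1)^{\mathsf T}$. This equals $w$ because $\sum_jM_{ij}w_j=1$. Differentiating once more gives the Hessian.
\end{IEEEproof}

\begin{lemma}\label{lemma2}
Assume that $c$ represents $N$, and that $c$ has the Monge property or $p$ is log-concave. Then, for all $w\in(0,\infty)^n$,
\begin{equation}\label{minor}
M_{1j}M_{22}=M_{12}M_{2j},\qquad 2\leq j\leq n.
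\end{equation}
\end{lemma}

\begin{IEEEproof}
Put $m_i(y)\doteq e^{\theta_i-c(x_i,y)}$ and $m\doteq\max_im_i$. We first note that
\begin{equation}\label{Z}
Z(\theta)=\int m(y)\,dy.
\end{equation}
The inequality $\leq$ follows from (\ref{rep}) and (\ref{gibbs}). For the other one, let $Y$ have density proportional to $m$ on $\{y:|y|\leq r,\ 1/r\leq m(y)\leq r\}$. Let $X=x_i$ for the smallest $i$ attaining $m(Y)$, apply (\ref{rep}), and let $r\rightarrow\infty$.

Write $P\doteq M^{-1}$. Suppose first that $c$ has the Monge property, and let $\theta$ be in the range of $\vartheta$. There is a point $y_0$ with $m_2(y_0)>m_i(y_0)$ for all $i\neq2$. Otherwise, decreasing $\theta_2$ would leave (\ref{Z}) unchanged, whereas $\partial Z/\partial\theta_2=w_2>0$. The Monge property gives
\begin{align*}
m_1(y)m_2(y_0)&\leq m_1(y_0)m_2(y),\qquad y\geq y_0,\\
m_j(y)m_2(y_0)&\leq m_j(y_0)m_2(y),\qquad y\leq y_0,\ j\geq3.
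\end{align*}
So at each $y$ either $m_1\leq m_2$, or $m_j\leq m_2$ for all $j\geq3$. In both cases
$$
m=\max\{m_1,m_2\}+\max_{j\geq2}m_j-m_2.
$$
On the open range of $\vartheta$, the function $Z$ is thus a function of $(\theta_1,\theta_2)$ plus a function of $(\theta_2,\ldots,\theta_n)$. By Lemma \ref{lemma1}, $P_{1j}=0$ for $j\geq3$. The first row of $PM=I$ now reads $P_{11}M_{1j}+P_{12}M_{2j}=0$ for $j\geq2$. As $P_{11}>0$, (\ref{minor}) follows.

Suppose instead that $p$ is log-concave. For $i\neq j$, the increase in $m$ caused by raising $\theta_i$ is non-increasing in $\theta_j$. Hence $P_{ij}\leq0$, by (\ref{Z}) and Lemma \ref{lemma1}. Deleting row and column $k$ of $M$ replaces its inverse by the matrix with entries $P_{ij}-P_{ik}P_{kj}/P_{kk}$, whose off-diagonal entries are again non-positive. Fix $j\geq3$ and delete all indices but $1,2,j$. Cramer's rule for the corner entry of the inverse gives
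$$
M_{12}M_{2j}-M_{1j}M_{22}\leq0.
$$
On the other hand, the composition formula of total positivity \cite{K} expresses this difference as
$$
\iint_{y<y'}\frac{[p_1(y)p_2(y')-p_1(y')p_2(y)]\,[p_2(y)p_j(y')-p_2(y')p_j(y)]}{f_w(y)f_w(y')}\,dy\,dy'.
$$
Both brackets are non-negative when $p$ is log-concave. The difference is therefore zero.
\end{IEEEproof}

We can now state the main result of the section.

\begin{theorem}\label{thm3}
A noise $N\in\N$ is represented by some $c$ with the Monge property if and only if it has the law of $\mu E+\nu$ for some real $\mu\neq0$ and $\nu$. If $N\in\N$ has a log-concave density and is not of this form, then no function $c$ represents it.
\end{theorem}

\begin{IEEEproof}
By Theorem \ref{thm1} and scaling, $\mu E+\nu$ is represented by $c(x,y)=s+e^{-s}-1$ with $s=(y-x)/\mu$, a convex function of $y-x$. By Lemma \ref{lemma2}, it remains to show that (\ref{minor}) forces an exponential law.

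Take $x_1=-s<0$, $x_2=0$ and $w_2=1$. Let $g\doteq\sum_{j\geq2}w_jp_j$, and let $\rho\doteq p/g$ where $g>0$ and $\rho\doteq0$ elsewhere. Multiplying (\ref{minor}) by $w_j$ and summing gives
$$
M_{22}\int\frac{p_1g}{f_w}=M_{12}\int\frac{pg}{f_w}.
$$
As $w_1\downarrow0$, monotone convergence turns this into
\begin{equation}\label{key}
\E\rho(N-s)=\P(g(N-s)>0)\,\E\rho(N),\qquad s>0.
\end{equation}
Let $N\in\N(a,b)$. We distinguish two cases.

\emph{At least one of $a,b$ is finite.} If $c(x,y)$ represents $N$, then it represents every translate of $N$, and $c(-x,-y)$ represents $-N$. These operations preserve the Monge property and log-concavity, so we may assume $a=0$. Take $n=3$ and $x_3=t\in(0,b)$. Then $\{g>0\}=(0,b+t)$, and $\rho$ decreases to the indicator of $(0,t]$ as $w_3\rightarrow\infty$. Equation (\ref{key}) becomes $\P(s<N\leq s+t)=\P(N>s)\P(N\leq t)$, that is,
$$
\P(N>s+t)=\P(N>s)\,\P(N>t),\qquad s>0,\ 0<t<b.
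$$
If $b$ were finite, $s=t=2b/3$ would give a contradiction. Hence $b=\infty$, and $N$ is memoryless and so exponential.

\emph{The support is $\R$.} We show that this case cannot occur. For rational $x>0$ let $\Theta_x(y)\doteq p(y-x)/p(y)$, and let $\Theta(y)$ be the countable family of these ratios. Equation (\ref{key}) says that
$$
\E\Big[1+\sum_{j\geq3}w_j\Theta_{x_j}(N-s)\Big]^{-1}
$$
is the same for all $s\geq0$, for any positive weights. Multiply all weights by a common factor. By uniqueness of the Stieltjes transform, the law of the weighted sum does not depend on $s$. By uniqueness of the multivariate Laplace transform, neither does the law of $\Theta(N-s)$.

Fix an integer $k$. The map $\Theta$ is continuous for the product topology, so $\Theta([k,k+1])$ is compact. The probability that $\Theta(N-s)$ belongs to this set is at least $\P(k\leq N\leq k+1)>0$, for all $s\geq0$. Since $\P(N-s\geq k-1)\rightarrow0$ as $s\rightarrow\infty$, there are $y'<k-1$ and $y\in[k,k+1]$ with $\Theta(y')=\Theta(y)$. By continuity, $p(y'-x)/p(y-x)$ is constant for $x\geq0$. Writing $\sigma\doteq(\ln p)'$ and $T_k\doteq y-y'>1$, we get
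$$
\sigma(z-T_k)=\sigma(z),\qquad z<k.
$$
Given any $z\in\R$, choose $k>z$ and an integer $i\geq0$ with $z-iT_k<0$. Then
$$
\sigma(z)=\sigma(z-iT_k)=\sigma(z-iT_k-T_0)=\sigma(z-T_0).
$$
So $p(\cdot-T_0)$ is a constant multiple of $p$, and the constant is $1$ because both are densities. A probability density on $\R$ cannot be periodic, and this contradiction completes the proof.
\end{IEEEproof}

\begin{remark}
For noise uniform in $(0,1)$ the failure is easy to quantify. Suppose that the two sides of (\ref{rep}) always differ by at most $\epsilon$, so that (\ref{Z}) holds within a factor $e^{\epsilon}$. At $\theta=0$, the values of $Z$ for the alphabets $\{\frac12\}$, $\{0,\frac12\}$, $\{\frac12,1\}$ and $\{0,\frac12,1\}$ are $1$, $\sqrt2$, $\sqrt2$ and $2$. Since
$$
\max\{m_1,m_2,m_3\}+m_2\leq\max\{m_1,m_2\}+\max\{m_2,m_3\},
$$
we get $3e^{-\epsilon}\leq2\sqrt2e^{\epsilon}$. Thus $\epsilon\geq\frac14\ln\frac98$, whatever $c$ is.
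\end{remark}

\section{The Gain from Dependence}
\label{gain}

We finally return to the upper bound of \cite{P}, in which the law of the noise and the cost function are both kept fixed. When capacity is finite, the slack in that bound is
$$
\Delta(N;G,\beta)\doteq H^\dag(N;G,\beta)-H^\ddag(N;G,\beta).
$$
This is also the quantity used in \cite[Sec.~VIII]{P} to estimate the gain from feedback. Our statements concern $\Delta$, and we make no claim about operational feedback capacity.

The first result exhibits a single example that is extremal both among costs and among noises. Let
$$
G_*(x)\doteq2e^x-x-1,
$$
a smooth, strictly convex function with minimum $\ln2<1$.

\begin{theorem}\label{thm4}
For every cost function $G$ and every $\beta>\inf G$,
\begin{equation}\label{costs}
H^\dag(E;G,\beta)\leq H^\ddag(E;G,\beta)+\ln\frac e2.
\end{equation}
For every $N\in\N$,
\begin{equation}\label{noises}
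H^\dag(N;G_*,1)\leq H^\ddag(N;G_*,1)+\ln\frac e2.
\end{equation}
Both bounds are attained, since $H^\dag(E;G_*,1)=2$ and $H^\ddag(E;G_*,1)=1+\ln2$.
\end{theorem}

\begin{IEEEproof}
Let $N$ have the law of $E$ and let $X$ be admissible. Inequality (\ref{shift}) with $U=X$ and $S=N$ gives
$$
h(X+N)\leq h(X+E)+1-\ln2.
$$
An input with the law of $X$ that is independent of the noise is also admissible. This proves (\ref{costs}).

Now let $N\in\N$, and let $X$ be admissible for $G_*$ and $\beta=1$. Inequality (\ref{ineq}) with $U=-N$ and $S=-X-\ln2$ gives
$$
h(X+N)\leq h(N-E)+\E G_*(X)-\ln2\leq h(N-E)+1-\ln2.
$$
Since $\E G_*(-E)=1$, the independent input $-E$ is admissible. This proves (\ref{noises}).

For the last claim, note that $\E|x+E|$ equals $G_*(x)$ for $x\leq0$, and equals $x+1\leq G_*(x)$ for $x\geq0$. So (\ref{gibbs}) with $m(y)=e^{-|y|}$ gives $H^\ddag(E;G_*,1)\leq1+\ln2$. On the other hand, take $N=-\ln(1-T)$ and $X=\ln T$, with $T$ uniform in $(0,1)$. Then $N$ has the law of $E$, $\E G_*(X)=1$, and by (\ref{quantile})
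$$
h(X+N)=-\int_0^1\ln\big(t(1-t)\big)\,dt=2.
$$
Hence $H^\dag(E;G_*,1)\geq2$, and (\ref{costs}) forces equality in both estimates.
\end{IEEEproof}

For the mean constraint $G_+$ of Section \ref{examples}, it is observed in \cite[Sec.~VI]{P} that $\Delta=0$ for exponential noise, and this is attributed to the linearity of the cost. Linearity is not sufficient. For other noises the slack exceeds even the half bit, about $0.347$ nats, of the Gaussian case.

\begin{theorem}\label{thm5}
For every $\beta>0$,
$$
0.479<\sup_{N\in\N}\Delta(N;G_+,\beta)<0.522.
$$
\end{theorem}

\begin{IEEEproof}
Both maxima are finite because $\E|X+N|\leq\beta+\E|N|$. By scaling, the supremum does not depend on $\beta$.

For the upper bound take $\beta=1$. Let $\lambda\doteq\frac13\ln4$ and
$$
\eta(s)\doteq-\ln\Big(1-\frac34e^{-\lambda s}\Big),\qquad s\geq0.
$$
Then $0<\eta\leq\ln4$ and $-\eta'=\lambda(e^\eta-1)$. The function $(e^v-1)/v$ is increasing and equals $1/\lambda$ at $v=\ln4$, so (\ref{eta}) holds. Since also $-\eta'=\frac34\lambda e^{\eta-\lambda s}$, we have
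$$
\psi_\eta(s)=\lambda s-1-\ln\frac{\ln2}{2}.
$$
For admissible $X$, the quantile function of $X+N$ is at least that of $N$, and their difference has integral $\E X\leq1$. Applying (\ref{master}) with $U=N$ and $J=[0,\infty)$,
$$
h(X+N)-h(N+E)\leq\frac23\ln2-1-\ln\frac{\ln2}{2}=0.5217\ldots
$$
The independent input $E$ is admissible, so the upper bound follows.

For the lower bound take $\beta=1/2$. Let $Y_0$ have density $e^{-|y|}/2$, and split it as
$$
X_0\doteq\max\{Y_0,0\},\qquad N_0\doteq\min\{Y_0,0\}.
$$
To remove the atom of $N_0$, let $R$ be independent of $Y_0$, with a density that is continuously differentiable in $\R$ and positive exactly in $(0,1)$. For $\epsilon>0$ put
$$
N_\epsilon\doteq N_0+\epsilon R\in\N(-\infty,\epsilon).
$$
The input $X_0$ is admissible, and therefore
$$
H^\dag(N_\epsilon;G_+,\tfrac12)\geq h(Y_0+\epsilon R)\geq h(Y_0)=\ln2e.
$$
To bound the independent maximum, let $V(y)\doteq|y|-2e^{-2y}\one\{y\geq0\}$. For $x\geq0$,
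$$
\E V(x+N_0)=\frac12\big(x-2e^{-2x}\big)+\frac12\big(x-1+2e^{-x}-2(e^{-x}-e^{-2x})\big)=x-\frac12.
$$
If $X$ is admissible and independent of $N_\epsilon$, we may take $X$, $R$ and $N_0$ mutually independent. Then $X+\epsilon R\geq0$, and so $\E V(X+N_\epsilon)\leq\epsilon$. By (\ref{gibbs}) with $m=e^{-V}$,
$$
H^\ddag(N_\epsilon;G_+,\tfrac12)\leq\epsilon+\ln\Big(1+\int_0^1e^{2v^2}\,dv\Big).
$$
The integral equals $\sum_{k\geq0}2^k/(k!(2k+1))<2.365$. Letting $\epsilon\rightarrow0$, the supremum is at least $\ln(2e/3.365)>0.479$.
\end{IEEEproof}

\begin{remark}
We have not determined the exact supremum in Theorem \ref{thm5}. Theorem \ref{thm3} also leaves open whether a noise that is not log-concave can be represented by a function without the Monge property.
\end{remark}

\begin{thebibliography}{99}

\bibitem{FA} J.~Fahs and I.~Abou-Faycal, ``On properties of the support of capacity-achieving distributions for additive noise channel models with input cost constraints,'' arXiv:1602.00878, 2016.

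\bibitem{St} J.~Stapmanns, C.~Dias, L.~Eilers, and J.-P.~Pfister, ``Capacity-achieving input distribution of the additive uniform noise channel with peak amplitude and cost constraint,'' arXiv:2501.16145, 2025.

\bibitem{V} S.~Verd\'u, ``The exponential distribution in information theory,'' \emph{Probl. Inf. Transm.}, vol.~32, no.~1, pp.~86--95, 1996.

\bibitem{RM} C.~Rose and I.~S.~Mian, ``Inscribed matter communication,'' Parts I and II, \emph{IEEE Trans. Mol. Biol. Multi-Scale Commun.}, vol.~2, no.~2, 2016.

\bibitem{P} F.~J.~Piera, ``On the maximum entropy of a sum with constraints and channel capacity applications,'' arXiv:1602.01140, 2016.

\bibitem{CP} T.~M.~Cover and S.~Pombra, ``Gaussian feedback capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~1, pp.~37--43, 1989.

\bibitem{CZ} T.~M.~Cover and Z.~Zhang, ``On the maximum entropy of the sum of two dependent random variables,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, no.~4, pp.~1244--1246, 1994.

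\bibitem{JKO} R.~Jordan, D.~Kinderlehrer, and F.~Otto, ``The variational formulation of the Fokker--Planck equation,'' \emph{SIAM J. Math. Anal.}, vol.~29, no.~1, pp.~1--17, 1998.

\bibitem{BGM} A.~Bertolace, K.~Gatsis, and K.~Margellos, ``Transport, entropy, and the cost of dependence: Maximum conditional entropy under transport constraints,'' arXiv:2611.12752, 2026.

\bibitem{Va} H.~R.~Varian, ``A Bayesian approach to real estate assessment,'' in \emph{Studies in Bayesian Econometrics and Statistics in Honor of Leonard J. Savage}. North-Holland, 1975, pp.~195--208.

\bibitem{KM} I.~Kontoyiannis and M.~Madiman, ``Sumset and inverse sumset inequalities for differential entropy and mutual information,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~8, pp.~4503--4514, 2014.

\bibitem{MNT} M.~Madiman, P.~Nayar, and T.~Tkocz, ``Sharp moment-entropy inequalities and capacity bounds for log-concave distributions,'' arXiv:1811.00345, 2018.

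\bibitem{Lu} D.~G.~Luenberger, \emph{Optimization by Vector Space Methods}. Wiley, 1969.

\bibitem{Sh} Yu.~M.~Shtarkov, ``Universal sequential coding of single messages,'' \emph{Probl. Inf. Transm.}, vol.~23, no.~3, pp.~175--186, 1987.

\bibitem{K} S.~Karlin, \emph{Total Positivity}, vol.~I. Stanford University Press, 1968.

\end{thebibliography}

\end{document}
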